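# The Optimal Rate for Asynchronous Stochastic Optimization of Sparse Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the number of iterations needed to minimize a strongly convex sum of $n$ terms, each of which has polylogarithmically many variables and conflicts. Mania et al. showed that Hogwild! reaches accuracy $\epsilon$ in about $P=M^2/(nm^2\epsilon)$ passes over the data, for overlaps $\tau$ up to about $n$. We prove that, for $P\le n$, every method that samples its terms uniformly needs essentially $P^{1/3}$ passes, even on one core, and that this exponent is attainable. With overlap $\tau$, the optimal iteration count is essentially $(n+\tau)P^{1/3}$. It drops to $n+\tau P^{1/3}$ if the method may choose its terms. Thus uniform sampling can cost nearly $n^{4/3}$ iterations on problems that are solvable with nearly $n$. Our hard instance is smooth, and it also shows that no uniformly sampling refinement of KroMagnon can beat $\sqrt{n\kappa}$ gradient evaluations on sparse problems, up to logarithmic factors.

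## 1 Introduction

Lock-free stochastic methods are designed for sums whose terms each involve a few variables. Mania, Pan, Papailiopoulos, Recht, Ramchandran and Jordan [1] proved that on such sums Hogwild! [2] keeps the $\tilde O(1/\epsilon)$ rate of the serial stochastic gradient method, even when a number of iterations comparable to $n$ run concurrently. They also introduced KroMagnon, a sparse variance-reduced method for smooth terms.

These analyses use sparsity to control interference between cores. However, sparsity also makes each term easier to learn, so it might improve the rate itself. The known lower bounds do not say by how much. They either use terms with polynomially many variables, or restrict how the method may combine its gradients.

In this paper, we find the limit. The rate $1/\epsilon$ can be improved to $1/\epsilon^{1/3}$, and no further, by methods that sample uniformly. Our main contribution is the lower bound. It places no restriction on computation, memory or query points, and it holds in serial and asynchronous executions alike. The hard instance hides a long path among small convex constraints. An error-correcting code forces the minimizer to follow the path, and secret sharing makes each short stretch of the path cost a constant fraction of a pass.

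We complement the lower bound with a matching method. That method uses function values as well as gradients and is not computationally efficient. Its purpose is to show that the exponent $1/3$ is correct.

### 1.1 Related work

The guarantees of [1] were sharpened by Leblond et al. [3] and Stich et al. [4], and KroMagnon was accelerated by Zhou et al. [5]. The tightness results of [4], and of Cheung et al. [6] for coordinate descent, concern particular algorithms.

For general finite sums, Woodworth and Srebro [7] proved tight bounds against all randomized methods. With a proximal oracle and error measured in function value, these correspond to $P^{1/2}$ passes for Lipschitz terms and $\sqrt{n\kappa}$ queries for smooth terms. Their terms have polynomially many variables, as do the hard functions for parallel optimization [8, 9, 10]. The bounds in [11, 12] use quadratics, but apply only to restricted classes of iterations.

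The closest work is by Dong, Jiang, Lee, Padmanabhan and Ye [13]. They minimize a sum of $n$ terms with $k$ variables each to high accuracy using $\tilde O(nk)$ sequential queries, by choosing which term to query next. Hence any superlinear lower bound for sparse sums must exploit random sampling or parallelism. We show that either one forces a polynomial loss.

Several of our tools are borrowed. Revealing a hidden chain a little at a time is the standard approach of [7, 8] and of pointer chasing [14]. Our variables are local marginals, as in linear programming decoding [15]. The upper bound passes through a Bayesian problem, as in bandit convex optimization [16]. It uses a determinant potential related to volumetric barriers [17] and barycentric spanners [18], and it queries terms lazily, as in [13].

## 2 Stochastic Methods for Sparse Sums

**Preliminaries and Notation.** We minimize
$$f(x)=\frac1n\sum_{e\in\mathcal E}f_e(x_e)\qquad\text{over }\mathcal X=[-B,B]^d .$$
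Here $\mathcal E$ is a list of $n$ hyperedges, each a set of at most $k$ coordinates, with repetitions allowed. Each term is convex and differentiable, and $\|\nabla f_e\|\le M$ on $\mathcal X$. The sum $f$ is $m$-strongly convex, with minimizer $x^*$. If the terms are $L$-smooth, we write $\kappa=L/m$.

Two terms *conflict* if their hyperedges intersect. Let $\overline\Delta_{\rm C}\ge1$ bound the average number of conflicts per term. The goal is an output $\hat x$ with $\mathbb E\|\hat x-x^*\|^2\le\epsilon$. We define
$$P=\frac{\overline\Delta_{\rm C}\,M^2}{n\,m^2\epsilon}$$
and assume $P\ge1$. In this notation, [1] shows that Hogwild! needs $\tilde O(nP/\overline\Delta_{\rm C})$ iterations when $\tau=O(n/\overline\Delta_{\rm C})$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(nkP)$.

**Methods.** A method knows $\mathcal E$ and the parameters above. In each iteration it obtains the value and gradient of one term at a point of its choice. Under *uniform sampling*, the term is drawn independently and uniformly, and its index is revealed before the point is chosen. Under *adaptive selection*, the method chooses the term.

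A method *tolerates overlap $\tau$* if it succeeds under every schedule in which each iteration overlaps in time with at most $\tau$ others. An iteration is guaranteed to see only those iterations that ended before it began. We number iterations by their starting times, and idle iterations count.

Two observations will be useful. First, iteration $i$ sees all iterations up to $i-\tau-1$. Second, one admissible schedule runs the iterations in simultaneous batches of $\tau+1$.

**Theorem 1.** *Fix $\gamma\in(0,1]$ and $\delta\in(0,1/3)$, and let $c$ be a sufficiently large constant. For large $n$, consider the problems with $k,\overline\Delta_{\rm C}\le\log^c n$ and $P=n^\gamma$, and let $0\le\tau\le n^{O(1)}$. The optimal worst-case number of iterations of a method that tolerates overlap $\tau$ obeys the following bounds.*

| | Lower bound | Upper bound |
|---|---|---|
| Uniform sampling | $\Omega\big((n+\tau)P^{1/3-\delta}\big)$ | $\tilde O\big((n+\tau)P^{1/3}\big)$ |
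| Adaptive selection | $\Omega\big(n+\tau P^{1/3-\delta}\big)$ | $\tilde O\big(n+\tau P^{1/3}\big)$ |

We prove the two main ingredients in §3 and §4, and combine them in §5.

## 3 A Hard Sparse Sum

We prove the lower bound in a model that covers serial sampling and parallel queries at once. Let $Q=n^{\ln n}$.

**Definition 2.** A *stage* has two parts. In the first, the method submits a batch of at most $Q$ simultaneous queries to terms of its choice. In the second, $\lfloor n/2\rfloor$ terms are drawn independently and uniformly, and the method makes at most $Q$ fully adaptive queries to these terms.

**Theorem 3.** *Fix $\delta\in(0,1/3)$. For all large $n$ and every integer $1\le T\le n^{1/3-\delta}$, there are a hypergraph with $n$ hyperedges, parameters $B,M,m,\epsilon$, and a distribution over problems with $1$-smooth terms, such that:*

1. *all hyperedge sizes and conflict degrees are $\tilde O(1)$;*
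2. *$P=\tilde O(T^{3+\delta})$ and $\kappa/n=\tilde O(T^2)$;*
3. *every method that uses $T$ stages has $\mathbb E\|\hat x-x^*\|^2>\epsilon$.*

*The hidden powers of $\log n$ depend only on $\delta$. The point $x^*$ is also the unconstrained minimizer.*

### 3.1 The construction

The minimizer will carry mass along many parallel paths, all determined by one hidden random walk. The next step of each path is stored in *locks*, which reveal nothing unless the query contains the current key. A *switch* combines the outputs of the locks and moves the mass forward.

The difficulty is that a fractional solution can weaken a lock by adding mass that carries a wrong key. We prevent this with *filters*. They force such mass to spread out, so that little of it meets the true paths.

**Parameters.** Let $b=\lceil\ln^3n\rceil$, $\ell=4(T+1)b$ and $\nu=1+\lceil1/\delta\rceil$. Let $q$ be the least power of two with $q\ge(2b)^\nu$, and put $\theta=2b/q$. Let $j$ be the least integer with $\theta^j\le1/(8b^2\ell)$. Finally, set
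$$K=q^j,\qquad R=K\Big\lfloor\frac{n}{9b\ell K^2}\Big\rfloor,\qquad \alpha=\frac1{24\,\ell b^2jq}.$$
Since $\theta\le q^{-(\nu-1)/\nu}$, the minimality of $j$ gives
$$K\le q(8b^2\ell)^{1+\delta}=\tilde O(T^{1+\delta}).\tag{3.1}$$
For large $n$ we therefore have $j\le b$ and $9b\ell K^2\le n$, and so
$$n/(18b)\le\ell RK\le n/(9b).\tag{3.2}$$

**The hidden walk.** A *state* is a vector $a=(a_0,\dots,a_{2b-1})\in\mathbb F_2^{2b}$. We identify it with the polynomial $a(z)=\sum_sa_sz^s$ over $\mathbb F_q$. Two distinct states agree at fewer than $2b=\theta q$ points of $\mathbb F_q$.

Let $\omega_0,\dots,\omega_{\ell-1}$ be independent uniform bits, and let $s_t=t\bmod 2b$. Start from $a^0=0$, and obtain $a^{t+1}$ by adding $\omega_t$ to coordinate $s_t$ of $a^t$.

The layers $gb\le t<(g+1)b$ form *block $g$*. During a block, one half of the state is rerandomized and the other half is frozen. Let $I_t$ be the set of $b$ frozen indices at layer $t$. We call the frozen half the *key* of the block. The key of block $g+1$ is the vector of bits $\omega_t$ of block $g$, plus a function of earlier bits.

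The set of *positions* consists of $R/K$ disjoint copies of $\mathbb F_q^j$. For a position $r$, write $a[r]=(a(r_1),\dots,a(r_j))$. Then
$$a^{t+1}[r]=a^t[r]+\omega_t\,r^{s_t},\qquad\text{where } r^s=(r_1^s,\dots,r_j^s).$$

A *site* is a triple $(t,r,\sigma)$ with $0\le t\le\ell$, a position $r$, and $\sigma\in\mathbb F_q^j$. It is *true* if $\sigma=a^t[r]$. Every site with $t<\ell$ receives $b$ *shares* $\omega_{t,r,\sigma,1},\dots,\omega_{t,r,\sigma,b}\in\mathbb F_2$. They are uniform subject to having sum $\omega_t$, and are drawn independently for different sites.

**Variables.** The table lists the variables and their values in an *intended solution* $x^\circ\in\{0,1\}^d$.

| Variable | Indices | Equals 1 in $x^\circ$ exactly when |
|---|---|---|
| $h^t(r,\sigma)$ | all sites | the site is true |
| $y^t_{c,\beta}(r,\sigma)$ | sites with $t<\ell$; $1\le c\le b$; $\beta\in\mathbb F_2$ | the site is true and $\beta=\omega_{t,r,\sigma,c}$ |
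| $p^t_{s,\beta}(r,\sigma)$ | $t<\ell$; $s\in I_t$; $\beta\in\mathbb F_2$; all $r$; $\sigma\in\mathbb F_q^i$ for $1\le i\le j$ | $\beta=a^t_s$ and $\sigma$ is a prefix of $a^t[r]$ |

For the empty string, $p^t_{s,\beta}(r,\varnothing)$ denotes the constant $1$.

**Constraints.** Each constraint below is a polyhedron in the variables that it mentions. At a fixed site, we write $h$, $y_{c,\beta}$ and $p_{s,\beta}$ for short.

*Starts.* For each position $r$, we require $h^0(r,0)\ge1$.

*Filters.* A *line in direction $i$* is a set of $q$ positions in one copy that differ only in $r_i$. There is one filter for each choice of $t,s,\beta,i$, a line $\mathcal L$ in direction $i$, and $\sigma\in\mathbb F_q^{i-1}$. It requires
$$\sum_{r\in\mathcal L}p^t_{s,\beta}\big(r,(\sigma,a(r_i))\big)\le\theta\sum_{r\in\mathcal L}p^t_{s,\beta}(r,\sigma)\quad\text{for all states $a$ with }a_s\ne\beta.\tag{3.3}$$

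*Locks.* Each site with $t<\ell$ has $b$ locks. Lock $c$ requires
$$y_{c,\beta}\ge0,\qquad p_{s,\beta}\ge0,\qquad p_{s,0}+p_{s,1}\ge h\qquad(s\in I_t,\ \beta\in\mathbb F_2),\tag{3.4}$$
together with one secret inequality:
$$y_{c,\,\omega_{t,r,\sigma,c}}\ \ge\ h-2\sum_{s\in I_t}p_{s,\,1-a^t_s}.\tag{3.5}$$

*Switches.* Each site with $t<\ell$ has one switch. For all $(\beta_1,\dots,\beta_b)\in\mathbb F_2^b$, it requires
$$h^{t+1}\big(r,\ \sigma+(\beta_1+\dots+\beta_b)r^{s_t}\big)\ \ge\ h-\sum_{c=1}^b(h-y_{c,\beta_c}).\tag{3.6}$$

Only (3.5) depends on the random choices. In particular, the hypergraph is fixed.

**The objective.** Let $\phi(z)=z^2/2$ for $0\le z\le\alpha$, and $\phi(z)=\alpha z-\alpha^2/2$ for $z\ge\alpha$. We use one term for each constraint $C$ and one for each variable:
$$nf(x)=\sum_C\phi\big(\operatorname{dist}(x_C,C)\big)+\sum_v\frac{\alpha^2}2x_v^2,$$
where $x_C$ consists of the variables of $C$. There are at most $7b\ell RK$ variables and $2b\ell RK$ constraints. By (3.2), we may add unconstrained variables, equal to zero in $x^\circ$, until there are exactly $n$ terms. We set
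$$m=\alpha^2/n,\qquad B=2b/\alpha,\qquad M=2b\alpha,\qquad\epsilon=\ell R/10 .$$

### 3.2 Proof of Theorem 3

We first check the parameters. The term of a constraint $C$ is the Moreau envelope of $\alpha\operatorname{dist}(\cdot,C)$, so it is convex, $1$-smooth and $\alpha$-Lipschitz. The quadratic terms have derivatives of size at most $\alpha^2B=M$ on $\mathcal X$.

Each constraint has at most $q^2+q$ variables, and each variable lies in at most $b+3$ constraints. This proves the first claim of the theorem. It also shows that the unconstrained minimizer satisfies $\alpha^2|x_v^*|\le(b+3)\alpha$, and hence lies in $\mathcal X$. The second claim follows from (3.1) and (3.2):
$$\frac\kappa n=\frac1{\alpha^2}=\tilde O(T^2),\qquad P=\frac{40\,\overline\Delta_{\rm C}\,b^2n}{\alpha^2\ell R}=\tilde O\Big(\frac K{\alpha^2}\Big)=\tilde O(T^{3+\delta}).$$

For the third claim, we show that $x^*$ follows the whole walk, while the method learns only its first half. Put $N_0=3\ell bjR$.

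**Lemma 4.** *We have $\|x^*\|^2\le N_0$. Moreover, for every $t\le\ell$, the coordinates of $x^*$ satisfy*
$$u_t:=\frac1R\sum_rh^t(r,a^t[r])\ge\frac12 .$$

*Proof.* We claim that $x^\circ$ satisfies every constraint. This is immediate for the starts and locks. In (3.6), the right side is positive only at a true site with the true shares, and then both sides equal $1$. In (3.3), the left side vanishes unless $\beta=a^t_s$ and $\sigma$ is the true prefix. In that case the left side counts the agreements between two distinct states, and the right side equals $\theta q$.

Since $\|x^\circ\|^2=(\ell+1)R+\ell Rb+\ell Rbj\le N_0$, we obtain
$$nf(x^*)\le nf(x^\circ)\le\alpha^2N_0/2.$$
This gives $\|x^*\|^2\le N_0$.

Let $\mathcal A$ consist of the starts, the locks and switches at true sites, and the filters in which $\beta=1-a^t_s$ and $\sigma$ is the true prefix. Then $|\mathcal A|\le R(1+\ell b+\ell+\ell bj/q)\le N_0$. Write $\eta_C=\operatorname{dist}(x_C^*,C)$. Because $\phi(z)\ge\alpha z-\alpha^2/2$ for all $z\ge0$,
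$$\sum_{C\in\mathcal A}\eta_C\le\alpha N_0.\tag{3.7}$$
Every inequality defining $C$ has a coefficient vector of norm at most $q$. Therefore $x^*$ violates it by at most $q\eta_C$.

Let $w_{t,s,i}$ be the average over $r$ of $p^t_{s,1-a_s^t}(r,\sigma)$, where $\sigma$ is the prefix of $a^t[r]$ of length $i$. Thus $w_{t,s,0}=1$. We apply (3.3) with $a=a^t$ and sum over the lines in direction $i$. This gives $w_{t,s,i}\le\theta w_{t,s,i-1}+\frac qR\sum_C\eta_C$, where the sum is over the filters used. Iterating,
$$w_{t,s,j}\le\theta^j+\frac qR\sum_{\text{filters in $\mathcal A$ for }(t,s)}\eta_C.$$

Next we combine (3.5) and (3.6) at the true sites of layer $t$, using the true shares:
$$u_{t+1}\ge u_t-2b\sum_{s\in I_t}w_{t,s,j}-\frac qR\sum_{\text{locks and switches in $\mathcal A$ at layer }t}\eta_C .$$
The starts give $u_0\ge1-\frac1R\sum_{\text{starts}}\eta_C$. Summing over the layers and using (3.7),
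$$u_t\ge1-2b^2\ell\theta^j-\frac{2bq}R\,\alpha N_0\ge1-\frac14-\frac14.\qquad\square$$

Call a lock *blank* if its inequality (3.5) has been removed.

**Lemma 5.** *Each query to a lock determines a guess in $\mathbb F_2^{I_t}$, by a rule that does not depend on the random choices. If the guess differs from the key, then the lock and the blank lock give the same answer.*

*Proof.* Project the query point onto the polyhedron (3.4). For each $s$, guess the value $\beta$ with the larger $p_{s,\beta}$ at the projection, breaking ties toward $0$.

Suppose that the projection violates (3.5). By (3.4), it then satisfies $p_{s,1-a^t_s}<h/2<p_{s,a^t_s}$ for all $s\in I_t$, so the guess equals the key. Otherwise, the projections onto the lock and the blank lock coincide. The value and gradient of the term are determined by the query point and its projection. $\square$

By the *data* of a block we mean its bits $\omega_t$ and all its shares.

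**Lemma 6.** *For every $T$-stage method there is a random vector $\tilde x$ that equals the output with probability $1-o(1)$ and is independent of $a^t$ for each $t\ge\ell/2$.*

*Proof.* A given set of $b$ terms appears among $\lfloor n/2\rfloor$ draws with probability at most $(n/2)^b/n^b=2^{-b}$. Hence, except with probability $Tn2^{-b}$, no stage draws all the locks of any site. Fix the method's coins and a sequence of draws with this property.

We define an *ideal run*, with stages numbered $i=0,\dots,T-1$. In the first part of stage $i$, all locks in blocks after $2i$ are blank. In the second part, all locks in blocks after $2i+1$ are blank. Let $\tilde x$ be the output of this run.

A lock of block $g$ is determined by its own share and by the data of earlier blocks. The queries of the ideal run therefore have the following properties.

- In the first part of stage $i$, they are determined by the data of blocks before $2i$. Given these data, the key of any block after $2i$ is uniform.
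- In the second part, they are determined by the data of blocks up to $2i$, together with the shares of the drawn locks in block $2i+1$. At least one share is missing at each site, so the drawn shares are independent of all the bits $\omega_t$. Given this information, the key of any block after $2i+1$ is uniform.

Thus each query to a blank lock guesses its key with probability $2^{-b}$. If no such guess succeeds, then Lemma 5 and induction on the queries show that the real and ideal runs coincide. The total probability of failure is at most $T(n+2Q)2^{-b}=o(1)$.

Finally, for any coins and draws, $\tilde x$ is determined by the data of blocks before $2T$. Blocks $2T$ and $2T+1$ rerandomize the entire state. Hence $a^t$ is uniform and independent of $\tilde x$ for $t\ge(2T+2)b=\ell/2$. $\square$

#### 3.2.1 Putting it all together

By Lemma 4, projecting the output onto the ball of radius $\sqrt{N_0}$ cannot increase the error. We assume that the method does so, and then $\|\tilde x\|^2\le N_0$ as well.

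Let $S$ be the set of coordinates $h^t(r,a^t[r])$ with $\ell/2<t\le\ell$, and let $\mathbf 1_S$ be its indicator vector. Then $|S|=\ell R/2$ and $N_0=6bj|S|$. Lemma 4 gives $\langle\mathbf 1_S,x^*\rangle\ge|S|/2$.

For independent uniform states $a$ and $a'$,
$$\|\mathbb E\mathbf 1_S\|^2=\frac\ell2\sum_r\Pr\big(a[r]=a'[r]\big)\le|S|\,(4^{-b}+\theta^j).$$
Each coordinate of $\mathbf 1_S$ is independent of $\tilde x$, so
$$\mathbb E|\langle\mathbf 1_S,\tilde x\rangle|\le\|\mathbb E\mathbf 1_S\|\sqrt{N_0}\le|S|\sqrt{6bj(4^{-b}+\theta^j)}=o(|S|).$$
By Markov's inequality and Lemma 6, with probability $1-o(1)$ we have
$$\|\hat x-x^*\|^2\ge\frac{\langle\mathbf 1_S,x^*-\hat x\rangle^2}{|S|}\ge\Big(\frac18-o(1)\Big)\ell R .$$
Since $\epsilon=\ell R/10$, Theorem 3 follows. $\square$

**Remark 1.** The proximal point of a lock's term is also determined by the query point and its projection. Theorem 3 therefore holds for methods with a proximal oracle as well.

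## 4 A Matching Method

In this section, a *round* is a set of simultaneous queries. Auxiliary notation from §3 is not carried over.

**Theorem 7.** *There is a randomized method that achieves $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ in $\tilde O(k^4P^{1/3})$ rounds. It queries each term at most $2k+4$ times per round, and $\tilde O(k^4)$ times in total.*

The method puts a prior on the problem and averages the successive posterior means of the minimizer. For any one term, the posterior mean can be a poor point in only a few rounds. The other rounds compensate for these, unless the posterior of that term makes a large jump. Large jumps are rare, because posterior means form a martingale.

### 4.1 The method

We rescale so that $B=M=1$, which leaves $P$ unchanged. Strong convexity then forces $m\le1$ and $d\le nk$. In particular, $1/\epsilon\le1/(m\epsilon)\le nP$. After one round of queries we may assume $f_e(0)=0$, so that $|f_e|\le\sqrt k$ on the cube. Set
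$$\xi=\min\Big\{\frac12,\frac{m\epsilon}{88\sqrt k}\Big\},\qquad U=\Big\lceil\log_2\frac1\xi\Big\rceil,\qquad C=U\Big\lceil2048(3k)^3\ln\frac{12k}\xi\Big\rceil,$$
$$A=40kUC,\qquad W=\lceil3AP^{1/3}\rceil.$$

**Probes.** To *probe* $f_e$ at a point $y$ of the cube, we query the nearest point of a fixed grid. We round the coefficients of the resulting tangent plane toward zero, and lower the plane by $3\xi/2$. If the grid and the rounding are fine enough, the result is an affine function $\psi$ from a fixed finite set, with
$$\|\nabla\psi\|\le1,\qquad\psi\le f_e-\xi\ \text{ on the cube},\qquad\psi(y)\ge f_e(y)-2\xi.\tag{4.1}$$

There are finitely many deterministic strategies that use only probes, respect the budgets of Theorem 7, and output a grid point. It suffices to find, for each finitely supported prior on problems, one such strategy with expected squared error at most $\epsilon$. Indeed, the minimax theorem then gives a good mixture of strategies for every finite set of problems. Compactness of the set of mixtures gives one that is good for all problems.

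We therefore fix a prior, and regard both $f$ and $x^*$ as random.

**Frames.** The method runs in phases. Within a phase, $\mathbb E_t$ denotes expectation given all answers received before round $t$. Put $X=(1-\xi)x^*$. For a fixed term $e$, let $D=|e|+2\le3k$ and define
$$Y=(1,X_e,f_e(X_e))\in\mathbb R^D,\qquad\mu_t=\mathbb E_tY.$$

We write points of $\mathbb R^D$ as $(z_0,z,u)$. Let $\Lambda_t$ be the following set of linear forms:

- the forms $z_0$, $\ z_0\pm z_v$ for $v\in e$, and $(\sqrt k+1)z_0+u$;
- the *cut* $u-z_0\psi(z/z_0)$, for each probe $\psi$ of this term in rounds $1,\dots,t-1$.

By (4.1), each $\lambda\in\Lambda_t$ has norm at most $4\sqrt k$ and satisfies $\lambda(Y)\ge\xi$. Hence $\lambda(\mu_{t'})\ge\xi$ for all $t'\ge t$. Define
$$\Phi_t=\max_{\lambda_1,\dots,\lambda_D\in\Lambda_t}\ \ln\frac{|\det(\lambda_1,\dots,\lambda_D)|}{\lambda_1(\mu_t)\cdots\lambda_D(\mu_t)}.\tag{4.2}$$
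A *frame* at round $t$ is a maximizing tuple, rescaled so that $\lambda_a(\mu_t)=1$ for all $a$. Let $v_1,\dots,v_D$ be its dual basis.

Replacing $\lambda_a$ by a form $\lambda$ multiplies the determinant by $\lambda(v_a)$. By maximality, $|\lambda(v_a)|\le\lambda(\mu_t)$ for all $\lambda\in\Lambda_t$. Consequently, each of the $2D$ *test points* $\mu_t\pm v_a/8$ has $z_0>0$, with $z/z_0$ in the cube.

To *refresh* a term, we compute a new frame and probe the term at $z/z_0$ for each test point. A round is *bad* for the term if one of the new cuts is negative at its own test point. All other rounds are *good*.

> **Algorithm 1: one phase, started from $x^0\in\mathcal X$**
>
> 1. In round $0$, probe every term at $x^0$.
> 2. In each round $t=1,\dots,UW$, refresh every term that is *due*. A term is due if $t=1$, or its previous round was bad, or its current frame has $|\lambda_a(\mu_t)-1|>1/(16D)$ for some $a$.
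> 3. If a term falls due for the $(C+1)$-th time, *abandon* it for the rest of the phase instead of refreshing it.
> 4. Split the rounds into $U$ consecutive windows of length $W$. Give each round $t$ of window $i$ the weight $w_t=2^{i-1}/(W(2^U-1))$.
> 5. Return $\bar x=\sum_tw_t\,\mathbb E_tX$.

The weights sum to one, and each is at most $1/W$. The first window has total weight at most $2\xi$.

### 4.2 Proof of Theorem 7

The potential (4.2) is bounded, and each refresh raises it on average. This gives the following lemma, which is proved in Appendix A.

**Lemma 8.** *Each term is abandoned with probability at most $\xi$.*

We can now bound the error of one phase.

**Lemma 9.** *Let $\rho^2=\mathbb E\|x^0-x^*\|^2$. Then*
$$\mathbb E[f(\bar x)-f(x^*)]\le11\sqrt k\,\xi+(A/W)^{3/2}\sqrt{\overline\Delta_{\rm C}/n}\;\rho .$$

*Proof.* Fix a term $e$, let $g=\nabla f_e(\bar x_e)$, and define the random linear form
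$$\lambda^\circ(z_0,z,u)=u-z_0\big(f_e(\bar x_e)-2\xi\big)-\langle g,z-z_0\bar x_e\rangle .$$
Put $V=-\sum_tw_t\lambda^\circ(\mu_t)$. The terms involving $g$ cancel in this sum, so
$$\mathbb Ef_e(\bar x_e)-\mathbb Ef_e(X_e)=2\xi+\mathbb EV.\tag{4.3}$$

*The cost of one round.* Let $Z=\max_t\max\{0,-\lambda^\circ(\mu_t)\}$. By convexity,
$$-\lambda^\circ(\mu_t)\le f_e(\mathbb E_tX_e)-\mathbb E_t[f_e(X_e)]-2\xi.$$
This shows that $Z\le2\sqrt k$. Moreover, round $0$ determines $f_e(x^0_e)$ to within $\xi$, and the terms are $1$-Lipschitz. Comparing both function values with $f_e(x_e^0)$ gives
$$Z\le2\max_t\mathbb E_t\|x_e^*-x_e^0\|+2\sqrt k\,\xi.\tag{4.4}$$

*The gain from a good round.* Let $s$ be a good round before any abandonment, and let its frame be computed in round $s_0\le s$. Then $s_0$ is good as well. By (4.1) and convexity, $\lambda^\circ$ is nonnegative at the test points of round $s_0$. Hence
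$$|\lambda^\circ(v_a)|\le8\lambda^\circ(\mu_{s_0})\quad\text{for all }a.$$
For every $t\ge s$ we have $\mu_t=\sum_a\lambda_a(\mu_t)v_a$, with positive coefficients. At $t=s$ these coefficients are within $1/(16D)$ of $1$, so $\lambda^\circ(\mu_s)\ge\lambda^\circ(\mu_{s_0})/2\ge0$. It follows that
$$|\lambda^\circ(\mu_t)|\le16\,H_s(t)\,\lambda^\circ(\mu_s)\quad\text{for }t\ge s,\qquad\text{where }H_s(t)=\sum_a\lambda_a(\mu_t).\tag{4.5}$$

We define $H_s$ in the same way for every round $s$ before abandonment. It is a positive martingale in $t\ge s$, with $H_s(s)\le6k$. Let $J=W/(64C)$, and call round $s$ *volatile* if $\max_{t\ge s}H_s(t)>J$. By the maximal inequality, each round is volatile with probability at most $6k/J$.

Let $\mathcal B$ be the event that more than $W/4$ rounds are volatile. Markov's inequality gives
$$\Pr(\mathcal B)\le24kU/J=1536\,kUC/W.$$

*Three cases.* We bound the contribution of each case to $\mathbb EV$.

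(i) The term is abandoned. Then $V\le2\sqrt k$, and by Lemma 8 the contribution is at most $2\sqrt k\,\xi$.

(ii) The term is not abandoned, and $\mathcal B$ fails. There are at most $C\le W/4$ bad rounds. Thus every window has at least $W/2$ rounds that are good and not volatile. Let $\Sigma=\sum_{s\text{ good}}w_s\lambda^\circ(\mu_s)$. For a bad round $t$ outside the first window, we average (4.5) over the good, nonvolatile rounds of the preceding window:
$$w_t|\lambda^\circ(\mu_t)|\le\frac{64J}W\,\Sigma=\frac\Sigma C.$$
The good rounds therefore pay for all these bad rounds. Only the first window remains, so $V\le2\xi Z\le4\sqrt k\,\xi$.

(iii) The term is not abandoned, and $\mathcal B$ holds. Good rounds have $\lambda^\circ(\mu_s)\ge0$, so $V\le CZ/W$. Write $\rho_e^2=\mathbb E\|x^*_e-x_e^0\|^2$. By (4.4), Cauchy–Schwarz and Doob's $L^2$ inequality, the contribution is at most
$$2\sqrt k\,\xi+\frac{4C}W\sqrt{\Pr(\mathcal B)}\;\rho_e.$$

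We insert these bounds into (4.3) and use $f_e(X_e)\le f_e(x_e^*)+\sqrt k\,\xi$. This yields
$$\mathbb E[f_e(\bar x_e)-f_e(x_e^*)]\le11\sqrt k\,\xi+4\sqrt{1536\,kU}\,(C/W)^{3/2}\rho_e.\tag{4.6}$$

*Averaging over the terms.* Define $\zeta\in\mathbb R^d$ by $\zeta_v^2=\mathbb E(x_v^*-x_v^0)^2$, so that $\|\zeta_e\|=\rho_e$ and $\|\zeta\|=\rho$. Choose unit vectors $\chi_e$ supported on $e$ with $\langle\chi_e,\zeta\rangle=\rho_e$. The vectors of nonconflicting terms are orthogonal, so
$$\sum_e\rho_e\le\Big\|\sum_e\chi_e\Big\|\,\rho\le\sqrt{2n\overline\Delta_{\rm C}}\;\rho.$$
Since $4\sqrt{3072}<40^{3/2}$, averaging (4.6) proves the lemma. $\square$

#### 4.2.1 Putting it all together

We start from $x^0=0$, and use the output of each phase to start the next. Note that $\sqrt{\overline\Delta_{\rm C}/n}=m\sqrt{P\epsilon}$. Strong convexity and Lemma 9 give
$$\mathbb E\|\bar x-x^*\|^2\le\frac{22\sqrt k\,\xi}m+2\Big(\frac AW\Big)^{3/2}\sqrt{P\epsilon}\;\rho\le\frac\epsilon4+\frac{\sqrt\epsilon\,\rho}2\le\frac\epsilon2+\frac{\rho^2}4.$$
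Initially $\rho^2\le d$. After $O(\log(2+d/\epsilon))$ phases, the mean squared error is at most $3\epsilon/4$. Rounding the output to a fine grid keeps it below $\epsilon$.

Each phase has $UW+1=\tilde O(k^4P^{1/3})$ rounds, and probes each term at most $2DC+1=\tilde O(k^4)$ times. Theorem 7 follows. $\square$

## 5 Consequences for Hogwild! and KroMagnon

### 5.1 Proof of Theorem 1

*Lower bounds.* Apply Theorem 3 with $\delta/2$ in place of $\delta$, and with $T=\lfloor P^{1/3-\delta/2}\rfloor$. For large $n$, the resulting instance has parameter $\tilde O(T^{3+\delta/2})\le P$. We lower $\epsilon$ until the parameter equals $P$, which only makes the task harder.

Under uniform sampling, $T\lfloor n/2\rfloor$ serial iterations fit into $T$ stages. Under either selection rule, $T(\tau+1)$ iterations of the batch schedule also fit into $T$ stages. By Theorem 3, neither number of iterations suffices.

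It remains to prove the bound $\Omega(n)$ for adaptive selection. Take the terms $x_v^2/2\pm x_v$ on $[-1,1]^n$, with independent random signs. Here $M=2$, $m=1/n$ and $\overline\Delta_{\rm C}=1$, so $\epsilon=4n/P$. With at most $n/2$ queries, the expected squared error is at least $n/2>\epsilon$.

*Upper bounds.* Under adaptive selection, we run the method of Theorem 7 and add $\tau$ idle iterations after each round.

Under uniform sampling, we run it with target $\epsilon/2$. We replace each round by $2k+4$ sweeps of $\tilde O(n)$ samples, followed by $\tau$ idle iterations. In sweep $a$, a sampled term answers its $a$-th query of the round. The logarithmic factor can be chosen so that every term appears in every sweep, except with probability $\epsilon/(2dB^2)$. In the exceptional case we output $0$. $\square$

### 5.2 Comparison with the bounds of [1]

For polylogarithmic hyperedge sizes and conflict degrees, we obtain the following conclusions.

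- **The rate of Hogwild!.** Its $P$ passes can be replaced by $P^{1/3}$ passes, and by no smaller power of $P$. The lower bound holds already at $\tau=0$.

- **The overlap threshold.** The threshold $\tau\approx n/\overline\Delta_{\rm C}$ of [1] is also the limit of linear speedup for the best uniformly sampling method. For the best adaptive method, linear speedup ends earlier, at about $n/P^{1/3}$.

- **The cost of uniform sampling.** At $P=n$ and $\tau=0$, uniform sampling needs $\Omega(n^{4/3-\delta})$ iterations, while adaptive selection needs $\tilde O(n)$. Thus the term selection in [13] cannot be replaced by uniform sampling.

- **KroMagnon.** A full gradient costs $n$ evaluations and fits into the first part of a stage. A method that mixes full gradients with uniform samples, using $N$ evaluations in total, therefore takes $O(1+N/n)$ stages. By Theorem 3, it needs $N=\tilde\Omega(\sqrt{n\kappa})$ for $n^{1+\Omega(1)}\le\kappa\le n^{5/3-\Omega(1)}$. So the improvement from the $\kappa^2$ of [1] to the accelerated rate of [5] cannot be continued, up to logarithmic factors.

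- **Parallel time for smooth terms.** In the same range of $\kappa$, every method with polynomially many cores needs $\tilde\Omega(\sqrt{\kappa/n})$ rounds. Accelerated gradient descent [19] matches this bound when every coordinate lies in $\tilde O(1)$ hyperedges, since $f$ is then $\tilde O(L/n)$-smooth.

## 6 Conclusions and Open Problems

We have determined the optimal iteration complexity of sparse strongly convex sums for $n^{\Omega(1)}\le P\le n$, up to logarithmic factors and an arbitrarily small loss in the exponent. The result covers all polynomial overlaps and both rules for selecting terms. Several questions remain.

1. Can a polynomial-time method attain $P^{1/3}$ passes? Can it do so with lock-free sparse updates?

2. What happens when $P$ is much larger than $n$? At high accuracy, our lower bound is $n^{1/3-\delta}$ passes, while interior-point methods use about $\sqrt n$ iterations (see [13]).

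3. Our hard terms have polylogarithmically many variables. What is the optimal exponent when $k$ is a fixed constant?

4. What is the exact dependence on $k$ and $\overline\Delta_{\rm C}$ when they grow polynomially with $n$?

## Appendix A: Omitted Proofs

**Proof of Lemma 8.** Hadamard's inequality gives $\Phi_t\le D\ln(4\sqrt k/\xi)$. The forms $z_0$, $z_0+z_v$ and $(\sqrt k+1)z_0+u$ have determinant $1$, and their values at $\mu_t$ are at most $3\sqrt k$. Hence $\Phi_t$ stays in an interval of length $\Gamma=D\ln(12k/\xi)$.

For $i\le C+1$, let $t_i$ be the round in which the term falls due for the $i$-th time. Put $t_i=UW+1$ if there is no such round. These are stopping times.

Suppose that $i\le C$ and $t_i\le UW$. Let $\lambda_1,\dots,\lambda_D$ be the frame computed in round $t_i$, and define
$$h_a=\lambda_a(\mu_{t_{i+1}}),\qquad G_i=\Phi_{t_{i+1}}-\Phi_{t_i}+\sum_a(h_a-1).$$
If $t_i=UW+1$, put $G_i=0$. The old frame is a candidate in (4.2) at time $t_{i+1}$, so
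$$G_i\ge\sum_a(h_a-1-\ln h_a)\ge0.\tag{A.1}$$

We claim that $G_i\ge1/(1024D^2)$ whenever $t_{i+1}\le UW$. Suppose first that $|h_a-1|>1/(16D)$ for some $a$. The claim then follows from (A.1) and the inequality $h-1-\ln h\ge\frac14\min\{(h-1)^2,1\}$.

Otherwise, round $t_i$ was bad. Let $\lambda$ be a cut that was negative at its test point, and let $\beta=\max_a|\lambda(v_a)|$, attained at $a^*$. Then $\lambda(\mu_{t_i})<\beta/8$, and
$$0<\lambda(\mu_{t_{i+1}})=\lambda(\mu_{t_i})+\sum_a(h_a-1)\lambda(v_a)\le\frac{3\beta}{16}.$$
At time $t_{i+1}$, replacing $\lambda_{a^*}$ by $\lambda$ multiplies the ratio in (4.2) by $\beta h_{a^*}/\lambda(\mu_{t_{i+1}})\ge5$. Thus $G_i\ge\ln5$, which proves the claim.

By optional stopping, each $h_a$ has conditional mean $1$ at time $t_i$. Therefore, for every $i_0\le C$,
$$\mathbb E_{t_{i_0}}\sum_{i=i_0}^{C}G_i\le\Gamma.$$
Let $C_0=C/U$, so that $C_0\ge2048D^2\Gamma$. The claim and Markov's inequality show that, whenever $i_0+C_0\le C+1$,
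$$\Pr\big(t_{i_0+C_0}\le UW\ \big|\ t_{i_0}\le UW\big)\le\frac12.$$
Applying this bound $U$ times gives $\Pr(t_{C+1}\le UW)\le2^{-U}\le\xi$. $\square$
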